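# Can Sybil arbitrageurs be kept out of consecutive slots?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Macpherson's laminated batches, user orders alternate with arbitrage slots. An arbitrageur who may hold two slots in a row can profit by misquoting, and a ban on consecutive slots looks unenforceable because he can use several names. We determine how far such a ban can be enforced in the frictionless one-shot model, when every slot is assigned by a rule that sees only registered stakes. For small orders, on any price curve with continuous negative slope, the exact threshold for the largest stake is $w_*=0.3606\ldots$

Below the threshold, an explicit lottery has a unique equilibrium, in which everyone uses one name and quotes the reference price. With linear price impact the orders need not be small. Above the threshold, for long batches and finely divided stake, every such rule has an equilibrium, for some ownership of the stake, in which traders' execution costs rise by a constant fraction. Our lottery favours large holders. For linear impact, the premium it pays a holder who faces many tiny rivals is asymptotically the least possible.

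## 1 Introduction

A trade on a decentralised exchange moves the price, and an arbitrageur moves it back. If a different arbitrageur acts after every trade, each restores the price of the reference market and the next trader starts from a fair quote. If the same one may act twice running, he can leave the price displaced and collect a larger correction on his second turn.

Macpherson [11] made this precise. Arbitrageurs who never hold consecutive slots quote exactly the reference price, which he calls *passthrough pricing* [11, Cor. 2.18]. Under independent stake-weighted lotteries they manipulate, by an amount he approximates with a 'zeta value'. He sets aside the obvious remedy of forbidding repeats, on the ground that Sybil identities would defeat it [11, Rem. 1.2].

We ask how much the independent lottery can be improved when identities are free and the venue cannot tell who owns them.

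### 1.1 Making one name worth more than two

**Schedules.** Stake consists of tickets. Each arbitrageur groups his tickets into identities as he pleases and submits a quote for each identity. A *schedule* sees only the grouping, and assigns every slot to some identity at random. It uses no price feed, fees or transfers, and reads neither orders nor quotes. As in [11], trading is frictionless, the reference price is fixed during the batch, and arbitrageurs maximise expected profit in one batch. A cartel counts as one arbitrageur.

**The benchmark.** Take linear price impact, a long batch of equal small orders, and an arbitrageur with stake $w$ among many tiny rivals. Under the independent lottery he displaces the price by $w/(1-w)$ times the impact of one order. His income, as a fraction of the total available under passthrough, is
$$F_0(w):=w+\frac{w^3}{1-w}.$$
Traders' execution costs rise by the fraction $2w^2/(1-w)$.

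For small $w$ the manipulator keeps only a small part of what traders lose, so it should be cheap to buy him off. We forbid repeats and give large identities extra slots, which an arbitrageur forfeits if he splits.

**The obstruction.** The premium creates a new attack. A large identity follows small ones unusually often, so its owner can detach a few tickets and use them to frontrun for it. Deterring this takes a larger premium, which strengthens the attack again. The process must end before the identity is owed more than half the slots. It reaches that point at stake $w_*$.

### 1.2 Results

Put
$$w_*:=1-\max_{0\le a\le 1/3}\ \frac{1-a}{\sqrt[3]{4F_0(a)^3+4(1-F_0(a))^3}}=0.3606\ldots$$
All our markets have a price curve with continuous, strictly negative slope. A market is *$\kappa$-regular* if this slope varies by a factor of at most $\kappa$ over the permitted range. Linear price impact is the case $\kappa=1$.

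**1.1 Theorem** (Passthrough below the threshold, 2.9 and 3.1). *On a $\kappa$-regular market, suppose every arbitrageur has stake below $w_*/\kappa$. Under an explicit schedule, for any batch length and any nonzero order flow within the permitted range, the game has a unique Nash equilibrium. In it, everyone uses one identity and quotes the reference price.*

*For any market and any $w<w_*$, the same holds for stakes up to $w$, provided the orders are sufficiently small.*

**1.2 Theorem** (No schedule does better, 2.13). *For any market and any $w\in(w_*,1)$ there is an $\epsilon>0$ with the following property. For sufficiently many tickets and sufficiently long batches of equal, sufficiently small orders, every schedule admits an ownership of the tickets, with all stakes at most $w$, at which every admissible equilibrium raises traders' costs by a fraction at least $\epsilon$.*

Admissible equilibria exist in these instances. The condition only excludes certain quotes that can never do better than passthrough.

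We also find the price of passthrough. Definition 2.5 gives a function $F$ that equals $F_0$ up to stake $0.2976\ldots$ and reaches $1/2$ at $w_*$.

**1.3 Theorem** (The least premium, 2.10 and 2.12). *In the limit of many tickets and long batches of equal small orders, suppose that schedules drive traders' excess cost to zero, in admissible equilibria, for all stakes up to $w$. Then a holder of stake $a<w$ facing one-ticket rivals receives at least the fraction $F(a)$ of the slots, on average over his possible ticket sets. Our schedule for linear impact gives him exactly $F(a)$ in this limit.*

| Stake | 0.10 | 0.20 | 0.30 | 1/3 | 0.35 |
|---|---|---|---|---|---|
| Excess cost, independent lottery | 2.2% | 10% | 26% | 33% | 38% |
| Excess cost, our schedule | 0 | 0 | 0 | 0 | 0 |
| Share of slots $F$ | 0.101 | 0.210 | 0.339 | 0.394 | 0.435 |

Since $F(a)>a$, the warning in [11, Rem. 1.2] is correct for every schedule that allocates in proportion to stake. Proposition 3.2 quantifies this.

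### 1.3 Related work

**Laminated batches.** The trading model, the payoffs and the separation of each quote's optimisation problem come from [11]. There the law of the allocation to true owners is given. Here owners can change it by splitting. We know of no earlier result that enforces passthrough by allocation alone against Sybil identities, or that limits all such schedules.

**Sybil-proof allocation.** It is well known that superadditive rewards discourage splitting, and that resistance to both splitting and merging leads to proportional rewards [4, 8]. Pan et al. [13] characterise truthful Sybil-proof allocation of one good. Li, Wang and Cartlidge [9] find the exact Sybil-proof region in a family of power contests for one right. In these models the value of a prize does not depend on who won the previous one. That dependence produces our threshold. Our lower bound lets each holder imitate a slightly smaller one, in the manner of information rent arguments [12].

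**Sampling.** Drawing a weighted pair and rejecting repeats is rejective sampling [6]. With the premium removed, our weight becomes $w(1-w)/(1-2w)$, an expression from Brewer's design [2].

**Sandwiches and consecutive slots.** Heimbach et al. [7] document sandwiches against protected order flow, including attacks spread over several accounts. Lin, Li and Lai [10] determine how much order information must be hidden to prevent a guaranteed sandwich. Our construction permits public orders. Alpturer, Hope and Weinberg [1] study manipulation of the randomness when consecutive slots are valuable, whereas we assume unbiased randomness. Other defences change the sequencing or clearing rule [3, 14, 15].

### 1.4 Future directions

- The lower bound does not cover allocations that read quotes or orders, or mechanisms with transfers.
- Its instances have predictable flow. A venue that knows its flow to be nearly balanced may tolerate more stake.
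- We hold stakes fixed. Both the premium and the sandwich profit it replaces reward concentration, and we do not model the long-run effect.

## 2 Model

### 2.1 Markets

We measure liquidity depth from the point at which the venue's price equals the reference price.

**2.1 Definition.** A *market* is a $C^1$ price curve $\phi$ on a compact interval $I$, with $\phi'<0$, together with a compact interval $A\subset\operatorname{int}I$ of permitted quotes, with $0\in\operatorname{int}A$. It is *$\kappa$-regular* if $m\le-\phi'\le\kappa m$ on $I$ for some $m>0$. Its *opportunity cost* is
$$C(x):=\int_0^x(\phi(0)-\phi(u))\,du.$$

A batch has a starting depth $x_0\in I$ and signed orders $r_1,\dots,r_K$. Their joint law is arbitrary, except that $A+r_k\subset I$ almost surely and the orders are not all almost surely zero. Publicly known orders are a special case.

Order $k$, executed at depth $s$, costs its trader $C(s+r_k)-C(s)$ relative to the reference price. Write
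$$G_k(s):=\mathbb E\,C(s+r_k),\qquad V_k:=G_k(0),\qquad \Delta_k(s):=G_k(s)-V_k-C(s),$$
and $V_0:=\mathbb E\,C(x_0)$. Thus $V_k$ is the trader's expected cost under passthrough, and $\Delta_k(s)$ is the extra cost caused by the quote $s$.

**2.2 Lemma** (Sandwich bound). *On a $\kappa$-regular market, for $c\ge0$, $b>0$ and $s\in A$,*
$$c\,\Delta_k(s)-b\,C(s)\le\kappa^2V_k\,c^2/b.$$

*Proof.* We have $\Delta_k(s)=\mathbb E\int_0^s\!\int_0^{r_k}C''(x+y)\,dy\,dx\le\kappa m|s|\,\mathbb E|r_k|$ and $C(s)\ge ms^2/2$. Maximising over $|s|$ bounds the left side by $\kappa^2m(\mathbb E|r_k|)^2c^2/(2b)$. Finally, $V_k\ge m\,\mathbb E r_k^2/2$. ∎

### 2.2 Game

There are $n$ tickets, each owned by an arbitrageur. The *stake* of a set of tickets is its size divided by $n$.

**2.3 Definition.** A *schedule* assigns to each partition $\mathcal P$ of the tickets a law for a random map $\alpha:\{0,\dots,K\}\to\mathcal P$. The blocks of $\mathcal P$ are called *identities*. No symmetry is required.

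Simultaneously, each arbitrageur partitions his tickets and chooses quotes in $A$. He may be allowed one quote per identity, or one per identity and slot. All our results hold under either convention. Then $\alpha$ is drawn, independently of the batch. If $s_k$ is the quote executed in slot $k$, the holder of that slot earns
$$C(s_{k-1}+r_k)-C(s_k),$$
with $C(x_0)$ as the first term when $k=0$.

An arbitrageur's expected utility therefore has three parts.

1. *Base income.* He earns $V_k$ whenever he holds slot $k$.
2. *Sandwich income.* For each of his identities and each slot $k$, with quote $s$, he earns $c\,\Delta_{k+1}(s)-b\,C(s)$. Here $c$ is the probability that this identity holds $k$ and he also holds $k+1$. Likewise $b$ is the probability that it holds $k$ and he does not hold $k+1$. For $k=K$ the first term is absent.
3. *Windfalls.* He earns $G_{k+1}(s_k)-V_{k+1}$ whenever a rival holds $k$ and he holds $k+1$.

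His own quotes enter only the second part.

**2.4 Definition.** A quote $s$ is *admissible* if $\sum_k(G_{k+1}(s)-V_{k+1})\ge0$, where the sum is over the slots $k<K$ to which it applies. An *admissible equilibrium* is a mixed Nash equilibrium that uses only admissible quotes. The traders' *excess cost* is
$$L:=\frac{\sum_{k=1}^K\mathbb E\,\Delta_k(s_{k-1})}{\sum_{k=1}^KV_k}.$$

### 2.3 The premium schedule

Define
$$H(\sigma):=\sigma^3+(1-\sigma)^3,\qquad \Lambda(w,\sigma):=\frac{H(\sigma)}{(1-w)^3}.$$
On $[0,1/2]$ the function $H$ decreases from $1$ to $1/4$, and
$$H(\sigma+x)=H(\sigma)-3(1-2\sigma)x+3x^2.\tag{1}$$
We also need the polynomials
$$D(w):=(1-w)(1-2F_0(w))=(1-w)(1-2w)-2w^3,$$
$$p(w):=(3-w)D(w)-(1-w+w^2)^2=2-8w+6w^2-6w^3+w^4.$$
On $[0,13/36]$ we have $D>0$ and $p'\le-5$. Since $p(5/18)>0.118$ and $p(0.3)<0$, this interval contains exactly one root $w_1=0.2976\ldots$ of $p$. Differentiation gives
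$$\frac{d}{dw}\Lambda(w,F_0(w))=-\frac{3w^2p(w)}{(1-w)^6}.\tag{2}$$
So $\Lambda(w,F_0(w))$ attains its minimum $\Lambda_*$ on this interval at $w_1$, and the definition of $w_*$ reads $(1-w_*)^{-3}=4\Lambda_*$.

We have $w_*>w_1$ because $H(F_0(w_1))>1/4$. Evaluating at $w=0.3$ gives $4\Lambda_*<3.83<(36/23)^3$, so $w_*<13/36$.

**2.5 Definition** (Share and weight). For $w\le w_1$ let $F(w):=F_0(w)$. For $w_1\le w\le w_*$ let $F(w)\in[0,1/2]$ solve $\Lambda(w,F(w))=\Lambda_*$. For $w<w_*$ put
$$f(w):=\frac{(1-w)F(w)}{1-2F(w)},\qquad e(w):=f(w)-w.$$

**2.6 Definition** (Premium schedule). Fix $\kappa\ge1$. An identity $j$ of stake $u_j$ has weight $y_j=f(\kappa u_j)$. Slot $0$ goes to $j$ with probability proportional to $y_j\sum_{l\ne j}y_l$. Each later slot is drawn in proportion to weight among the identities other than the previous holder. If some identity has stake at least $w_*/\kappa$, any rule may be used.

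This Markov chain is stationary. For every $k<K$ and $j\ne l$,
$$\mathbb P[\alpha(k)=j,\ \alpha(k+1)=l]=\frac{y_jy_l}{\Omega},\qquad \Omega:=\sum_{j\ne l}y_jy_l.\tag{3}$$

**2.7 Lemma.**

(a) *$F$ is continuous and increasing, $F\ge F_0$, and $\Lambda(w,F(w))$ is non-increasing.*

(b) *$e(u)\ge u^2/(1-2u)$ for $u<w_*$.*

(c) *On $[0,w_1]$ the function $e$ is increasing and convex, and*
$$e(u)=\frac{u^2}{h(u)},\qquad h(u):=\frac{D(u)}{1+u^2}=1-3u+\frac{u^2(1+u)}{1+u^2}.$$

*Proof.* Part (a) follows from (2) and the monotonicity of $H$. Part (b) follows from $F(u)\ge u$. Substituting $F_0$ gives $e=u^2(1+u^2)/D$. The expansion $1/D=\sum_{i\ge0}(2u^3)^i\big((1-u)(1-2u)\big)^{-i-1}$ shows that $e$ is a power series with non-negative coefficients on $[0,w_1]$, which proves (c). ∎

### 2.4 Splitting does not pay

For an arbitrageur whose identities have weights $x_j$, put $X:=\sum_jx_j$ and
$$M:=\sum_jx_j(X-x_j)=X^2-\sum_jx_j^2,$$
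$$T:=\sum_jx_j(X-x_j)^2=X^3-2X\sum_jx_j^2+\sum_jx_j^3.$$
As §2.5 will show, on a linear market his normalised income against tiny rivals of total weight $W$ is at most
$$P(X,M,T,W):=\frac{M+XW+T/W}{M+2XW+W^2}.$$
This is unchanged when all the $x_j$ and $W$ are multiplied by the same factor.

One configuration is central to both bounds. It has one identity of weight $\rho=\sigma/(1-2\sigma)$, together with *dust*, meaning infinitesimal identities, of total weight $t$. Set $W=1-t$. The formulas above become
$$X_0=\rho+t,\qquad M_0=X_0^2-\rho^2=2\rho t+t^2,\qquad T_0=X_0^3-2X_0\rho^2+\rho^3=\rho^2t+3\rho t^2+t^3.\tag{4}$$
The denominator of $P$ is then $1+2\rho$, and $P$ equals
$$\Psi(\sigma,t):=\sigma+(1-\sigma)t+\frac{t}{1-t}\left(\frac{\sigma^2}{1-2\sigma}+3\sigma t+(1-2\sigma)t^2\right).\tag{5}$$

If $1-w=(1-a)(1-t)$, then
$$(1-w)\big(\Psi(F_0(a),t)-F_0(w)\big)=a^2t\left((3+a)t-(1+a)t^2-\frac{p(a)}{D(a)}\right).\tag{6}$$
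To check this, put $\sigma=F_0(a)$. The left side is a cubic in $t$ without constant term. Its coefficients of $t$, $t^2$ and $t^3$ are
$$\frac{(1-a)\sigma^2}{1-2\sigma}-a^2(3-a),\qquad a^3+3\sigma(1-a)-3a(1-a)^2,\qquad D(a)-(1-a)^3,$$
and these agree with the right side.

**2.8 Proposition.** *Let $u_1,\dots,u_l>0$ have sum $w<w_*$. Put $x_j=f(u_j)$ and $W=1-w$. Then $P(X,M,T,W)\le F(w)$.*

*Proof.* Write $e_j=e(u_j)$, and recall that $w<13/36=5/18+1/12$.

**Case 1: every $u_j$ is at most $5/18$.** We prove the stronger bound $P\le F_0(w)$. Put $d=1-2F_0(w)$ and $\lambda=(1+d)W=2-4w+2w^2-2w^3$. Clearing denominators shows that $P\le F_0(w)$ is equivalent to
$$J:=\lambda M+2dW^2X+2T-(1-d)W^3\le0.$$
The cubic $2\xi^3+\lambda\xi^2+2dW^2\xi-(1-d)W^3$ vanishes at $\xi=w$. It therefore equals $(\xi-w)B(\xi)$, where $B(\xi)=2\xi^2+(\lambda+2w)\xi+\text{const}$. Since $X-w=\sum_je_j$,
$$J=\sum_jJ_j(X),\qquad J_j(\xi):=e_jB(\xi)-x_j^2(\lambda+4\xi-2x_j).$$
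Fix $j$ and write $u=u_j$. We show that $J_j(X)\le J_j(w+e_j)\le0$.

*The second inequality.* The number $J_j(w+e_j)$ is the value of $J$ for one identity of weight $x_j$ with dust of weight $w-u$. Dividing all weights by $1-u$ gives configuration (4), with $\sigma=F_0(u)$ and $t=(w-u)/(1-u)$. By (6), it suffices to prove $(3+u)\,tD(u)\le p(u)$.

Let $y=5/18-u$. We have $F_0(5/18)>0.3$ and $F_0'\le3/2$ on $[0,5/18]$, so $1-2F_0(u)\le\min\{1,\ 0.4+3y\}$. Also $w-u\le1/12+y$. Hence
$$(3+u)\,tD(u)=(3+u)(w-u)(1-2F_0(u))\le\frac{10}{3}\left(\frac{0.4+3y}{12}+y\right)=\frac19+\frac{25}{6}y.$$
This is less than $0.118+5y\le p(u)$.

*The first inequality.* As $J_j$ is quadratic and $x_j^2/e_j=h(u)+2u+e(u)$,
$$J_j(X)-J_j(w+e_j)=2e_j\,(X-w-e_j)\Big[(1+w^2-w^3+X)-\big(2h(u)+4u+e(u)\big)\Big].$$
The factor $X-w-e_j$ is non-negative, so it remains to show that the square bracket is negative.

The stakes are weakly majorised by $(5/18,\,1/12,\,0,\dots)$. Lemma 2.7(c) therefore gives
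$$X\le w+e(5/18)+e(1/12)<0.362+0.300+0.010.$$
Since $w^2-w^3<0.084$, the first term in the bracket is below $1.756$.

For $u\le5/18$ we have $1-3u+u^2\le h(u)\le1-\tfrac52u$. Thus $uh(u)\le1/10$, and $e(u)\ge10u^3\ge1.2u-0.16$ by the tangent at $u=0.2$. So the second term is at least $1.84-0.8u+2u^2\ge1.76$. This settles Case 1.

**Case 2: $a:=u_1>5/18$.** If $l=1$ then $P=F(w)$, so assume $l\ge2$. Divide all weights, and $W$, by $1-a$. With $\sigma=F(a)>0.3$, the first weight becomes $\rho=\sigma/(1-2\sigma)>3/4$, and
$$W=1-t,\qquad t=\frac{w-a}{1-a}\le\frac3{26}.$$
Let $z=t+\eta$ be the sum of the other rescaled weights, and let $q$ be the sum of their squares.

The other stakes total at most $1/12$. For $0<u\le1/12$, Lemma 2.7(c) gives $e(u)\le\frac43u^2$ and $f(u)^2/e(u)=h(u)+2u+e(u)\in[\frac{11}{12},\frac65]$. Since $\frac{23}{36}<1-a<\frac{13}{18}$, it follows that
$$0\le\eta\le t^2,\qquad z+t\le\tfrac14,\qquad \tfrac54\eta\le q\le2\eta.\tag{7}$$

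We compare with (4). We have $M=2\rho z+z^2-q$. The cubes of the other weights sum to at most $zq$, so $T\le\rho^2z+3\rho z^2+z^3-(2\rho+z)q$. By (7),
$$X-X_0=\eta,\qquad M-M_0=\eta(2\rho+z+t)-q\le\eta(2\rho-1),$$
$$T-T_0\le\eta\big(\rho^2+3\rho(z+t)+3z^2\big)-(2\rho+z)q\le\eta\big(\rho^2-\tfrac74\rho\big).$$

Now put
$$\delta:=\frac{P-\sigma}{1-2\sigma}=\frac{(1+\rho)M+XW-\rho W^2+(1+2\rho)T/W}{M+2XW+W^2}.$$
The denominator is $(1+\rho+\eta)^2-\rho^2-q$, which is at least its value $1+2\rho$ at (4). Since $(1+\rho)(2\rho-1)+1=\rho(1+2\rho)$ and $W\le1$, the numerator exceeds its value at (4) by at most $(1+2\rho)\,\eta\,(\rho^2-\frac34\rho)/W$.

With $\beta:=1+\rho+\rho^2$, the value of $\delta$ at (4) is $\beta t+(\rho^2+3\rho+t)t^2/(1-t)$. Hence
$$\delta\le\beta t+\Big(2\rho^2+\tfrac94\rho+t\Big)\frac{t^2}{1-t}\le\beta t+\beta(\beta-1)\,t^2\,\frac{1+t}{1-t}.\tag{8}$$
The last step uses $\beta(\beta-1)=\rho+2\rho^2+2\rho^3+\rho^4\ge2\rho^2+\frac94\rho\ge1$, which holds for $\rho\ge3/4$.

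Finally, let $\delta_*:=(F(w)-\sigma)/(1-2\sigma)\in[0,1/2)$. By Lemma 2.7(a), $H(F(w))\le H(\sigma)(1-t)^3$. Using (1) and $H(\sigma)=\beta(1-2\sigma)^2$, we obtain
$$\delta_*(1-\delta_*)\ge\tfrac13\beta\big(1-(1-t)^3\big)\ge\beta t(1-t).$$
This gives $\delta_*\ge t$. Substituting that into $\delta_*\ge\beta t(1-t)/(1-\delta_*)$ gives $\delta_*\ge\beta t$. Substituting once more gives
$$\delta_*\ge\frac{\beta t(1-t)}{1-\beta t}=\beta t+\frac{\beta(\beta-1)t^2}{1-\beta t}.$$
Since $\beta\ge2$, we have $(1+t)(1-\beta t)\le1-t$. So (8) yields $\delta\le\delta_*$, that is, $P\le F(w)$. ∎

### 2.5 Solution

It remains to show that tiny rivals are the worst case, and to account for windfalls.

**2.9 Theorem.** *On a $\kappa$-regular market, use the premium schedule with parameter $\kappa$, and suppose every arbitrageur has stake below $w_*/\kappa$. After two rounds of eliminating strictly dominated strategies, each arbitrageur has one strategy left: a single identity with all quotes $0$. In particular, this is the unique Nash equilibrium, and $L=0$.*

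*Proof.* **First round.** By (3), an identity's probabilities $c\ge0$ and $b>0$ are the same in every slot $k<K$. Its sandwich income in that slot can be written $c(G_{k+1}(s)-V_{k+1})-(b+c)C(s)$. An inadmissible quote therefore has strictly negative total sandwich income, whatever the rivals do. Replacing it by $0$ is strictly better.

**Second round.** Fix an arbitrageur of stake $w$, and fix any strategies of his rivals that use admissible quotes. Let their identities have weights $y_j$, and put $Y=\sum_jy_j$ and $Z=\sum_{j\ne l}y_jy_l$. Let his own identities have weights $x_j$, so that $\Omega=M+2XY+Z$.

By (3), he holds each slot with probability $(M+XY)/\Omega$. His identity $j$ has $c=x_j(X-x_j)/\Omega$ and $b=x_jY/\Omega$. By Lemma 2.2, his sandwich income is at most $\kappa^2T/(Y\Omega)$ times $\sum_{k\ge1}V_k$. His windfalls total $(XY/\Omega)R$, where
$$R:=\sum_{k<K}\ \sum_{j\text{ rival}}\frac{y_j}{Y}\big(G_{k+1}(s_{j,k})-V_{k+1}\big)\ge0$$
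and $s_{j,k}$ is the quote of identity $j$ for slot $k$.

The number $E:=R+\sum_{k\ge0}V_k$ is positive and does not depend on his strategy. His utility is at most
$$E\cdot\frac{M+XY+\kappa^2T/Y}{M+2XY+Z}.$$
A single identity quoting $0$ earns exactly $E\cdot\bar fY/(2\bar fY+Z)$, where $\bar f=f(\kappa w)$. Cross-multiplying shows that the first amount is at most the second exactly when
$$X+\frac MY+\frac{\kappa^2T}{Y^2}+\bar f\left(\frac MZ+\frac{2\kappa^2T}{YZ}\right)\le\bar f,\tag{9}$$
and likewise with strict inequalities.

Apply Proposition 2.8 to his identities' stakes multiplied by $\kappa$, with $W=1-\kappa w$. By the same cross-multiplication, (9) holds with $(Y,Z,\kappa^2)$ replaced by $(W,W^2,1)$. It therefore suffices to prove
$$Y>\kappa W,\qquad Z\ge\kappa^2W^2.$$

Let $v_j$ be $\kappa$ times the stake of rival identity $j$. Then $v:=\sum_jv_j=\kappa(1-w)\ge\max\{\kappa W,1/2\}$. Lemma 2.7(b) gives $Y>v$ and
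$$Z\ge v^2-\sum_jv_j^2+2\sum_je(v_j)(v-v_j)\ge v^2,$$
because $2(v-v_j)\ge1-2v_j$.

So (9) holds, and it is strict when $M>0$, that is, whenever he splits. If he does not split then $c=0$, and any nonzero quote strictly loses. ∎

**2.10 Remark.** Take $\kappa=1$ and a holder of stake $w<w_*$ whose rivals have one ticket each. As $n\to\infty$ we have $Y\to1-w$ and $Z\to(1-w)^2$. His share of the slots therefore tends to $f(w)/(2f(w)+1-w)=F(w)$.

### 2.6 Trader experience above the threshold

Fix any market. In a *test instance*, $x_0=0$ and every order equals the same number $r\ne0$. One arbitrageur, the *whale*, owns a set $S$ of tickets. Every other ticket has a separate owner.

In a test instance, replacing an inadmissible quote by $0$ never hurts, under any schedule. The game restricted to admissible quotes has compact metric strategy spaces and continuous payoffs. Every such game has a mixed equilibrium [5]. That equilibrium is also one of the full game, so admissible equilibria exist.

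Consider a sequence with $n,K\to\infty$ and $r\to0$. For each term, choose any schedule, and choose an admissible equilibrium for each $S$. In that equilibrium:

- $L(S)$ is the excess cost;
- $U(S)$ is the whale's utility divided by $KC(r)$;
- $\sigma(S)$ is the expected fraction of slots $1,\dots,K$ that he holds;
- $\chi(S)$ is the expected fraction of the $K$ consecutive pairs in which he holds both slots.

All $o(1)$ terms below are uniform in $S$. For fixed $z\ge0$, the quote $zr$ eventually lies in $A$. In units of $C(r)$, it costs $z^2+o(1)$ and adds $z^2+2z+o(1)$ to the income of the next slot.

**2.11 Lemma.** *For every fixed $z\ge0$,*
$$U\le\sigma+L,\qquad U\ge\sigma+\chi(z^2+2z)-\sigma z^2-o(1),\qquad\chi\ge2\sigma-1-1/K.$$

*Proof.* The arbitrageurs' payoffs sum to the traders' costs minus $C(s_K)$. Their normalised total is thus at most $1+L$. A one-ticket owner can quote $0$ without changing the allocation. By admissibility he then earns at least $C(r)$ in each slot $k\ge1$ that he holds. So these owners together earn at least $1-\sigma$ in equilibrium, which gives the first inequality.

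For the second, let the whale keep his possibly random partition and quote $zr$ everywhere. The third is inclusion–exclusion on consecutive pairs. ∎

**2.12 Theorem.** *Let $0<w<1$, and suppose $\max_{|S|\le wn}L(S)\to0$. Then $w\le w_*$. Moreover, for each $a<w$, the average of $\sigma(S)$ over sets of size $\lfloor an\rfloor$ has lower limit at least $F(a)$.*

*Proof.* For $|S|\le wn$, Lemma 2.11 gives $U=\sigma+o(1)$ and $\chi\le z/2+o(1)$ for every $z>0$. Hence $\chi=o(1)$ and $\sigma\le1/2+o(1)$.

Take a countable dense set $Q\subset[0,w]$ containing $0$, the stake under consideration, and $w_1$ if $w_1\le w$. Every subsequence has a further subsequence along which, for each $a\in Q$, the average of $\sigma(S)$ over $|S|=\lfloor an\rfloor$ converges. Call the limit $\Phi(a)$. Then $\Phi(0)=0$ and $\Phi\le1/2$.

**Imitation.** Let $a<a'$ lie in $Q$. Put $t=(a'-a)/(1-a)$ and $\sigma=\Phi(a)$. Choose a uniformly random nested pair $S\subset S'$ of sizes $\lfloor an\rfloor$ and $\lfloor a'n\rfloor$.

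The owner of $S'$ can partition $S$ as its owner does in the equilibrium for $S$, and register each ticket of $S'\setminus S$ alone. The schedule then sees the same random partition as in that equilibrium. Given $S$, the allocation is independent of $S'$.

Since $\chi=o(1)$, consecutive pairs of slots have the following limiting frequencies.

| First slot | Second slot | Frequency |
|---|---|---|
| in $S$ | outside $S$ | $\sigma$ |
| outside $S$ | in $S$ | $\sigma$ |
| outside $S$ | outside $S$ | $1-2\sigma$ |

A ticket outside $S$ lies in $S'$ with probability $t+o(1)$. Two such tickets, equal or not, both lie in $S'$ with probability at least $t^2-o(1)$.

Let the imitator quote $zr$ on $S$ and $z'r$ on $S'\setminus S$, where $z,z'\ge0$. His windfalls are non-negative by admissibility. His equilibrium utility, whose average tends to $\Phi(a')$, is at least the utility of this deviation. Therefore
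$$\Phi(a')\ge\sigma+(1-\sigma)t+\Big[\sigma t(z^2+2z)-\sigma z^2\Big]+\Big[\big(\sigma t+(1-2\sigma)t^2\big)(z'^2+2z')-(1-\sigma)tz'^2\Big].\tag{10}$$
The coefficient of $z^2$ is $-\sigma(1-t)$, and that of $z'^2$ is $-(1-2\sigma)t(1-t)$. If $\sigma=1/2$, the right side is unbounded in $z'$, which is impossible. So $\Phi<1/2$ on $Q\cap[0,w)$. Maximising over $z$ and $z'$ gives
$$\Phi(a')\ge\Psi(\Phi(a),t).\tag{11}$$
In particular, $\Phi$ is increasing. Taking $a=0$ shows that $\Phi\ge F_0$.

**Iteration.** By (5) and (11), $\Phi(a')\ge\sigma+tH(\sigma)/(1-2\sigma)$. Since $H$ is decreasing and at most $1$ on $[0,1/2]$, equation (1) gives
$$H(\Phi(a'))\le H(\sigma)(1-3t)+\frac{3t^2}{(1-2\sigma)^2}\le H(\sigma)(1-t)^3+\frac{3t^2}{(1-2\sigma)^2}.$$
Fix $x\in Q$ with $x<w$. On $Q\cap[0,x]$ we have $\Phi\le\Phi(x)<1/2$, so
$$\Lambda(a',\Phi(a'))\le\Lambda(a,\Phi(a))+O\big((a'-a)^2\big)$$
with a uniform constant. Summing over ever finer partitions shows that $\Lambda(a,\Phi(a))$ is non-increasing on $Q\cap[0,w)$.

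Up to $w_1$ we already have $\Phi\ge F_0=F$. For $x\in Q$ with $w_1\le x<w$,
$$\frac{1}{4(1-x)^3}<\Lambda(x,\Phi(x))\le\Lambda(w_1,\Phi(w_1))\le\Lambda(w_1,F_0(w_1))=\Lambda_*.$$
Hence $x<w_*$ and $\Phi(x)\ge F(x)$. Since $Q$ is dense, $w\le w_*$. The initial subsequence was arbitrary, so the claim about lower limits follows. ∎

**2.13 Corollary.** *For every market and every $w\in(w_*,1)$ there is an $\epsilon>0$ such that, whenever $n,K\ge1/\epsilon$ and $0<|r|\le\epsilon$, every schedule has a test instance with $|S|\le wn$ in which every admissible equilibrium has $L\ge\epsilon$.*

*Proof.* In an admissible equilibrium $L\ge U-\sigma\ge0$, since the whale may quote $0$. If the claim failed, counterexamples with $\epsilon\to0$ would therefore form a sequence contradicting Theorem 2.12. ∎

## 3 Generalisations

### 3.1 Small orders on any curve

Theorem 2.9 loses a factor $\kappa$ on curved markets. For example, a constant product pool whose depth stays within 1% of the reference depth has $\kappa=(1.01/0.99)^3$, and $w_*/\kappa$ still exceeds $1/3$. For small orders the loss disappears, without any narrowing of the permitted quotes.

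**3.1 Theorem.** *Fix a market, a bound $0<w<w_*$, and any $\kappa\in(1,w_*/w)$. There is an $r_0>0$, independent of $n$ and $K$, such that the conclusion of Theorem 2.9 holds for the premium schedule with parameter $\kappa$ whenever all stakes are at most $w$ and all $|r_k|\le r_0$ almost surely.*

*Proof.* Regularity entered the proof of Theorem 2.9 only through Lemma 2.2, applied with $c/b\le X/Y$. Inequality (9), which does not involve the market, gives $X\le\bar f$. Also $Y>1/2$. So $c/b\le\Gamma:=2\max_{[0,\kappa w]}f$.

The market is $\kappa_0$-regular for some $\kappa_0$. The estimates in Lemma 2.2 give
$$c\,\Delta_k(s)-b\,C(s)\le bm|s|\big(\kappa_0\Gamma r_0-|s|/2\big).$$
This is non-positive for $|s|\ge2\kappa_0\Gamma r_0$. For smaller $|s|$, the proof of Lemma 2.2 uses $\phi'$ only within $(2\kappa_0\Gamma+1)r_0$ of $0$. For small $r_0$ the slope varies there by a factor of at most $\kappa$. So the bound of that lemma holds with constant $\kappa$ for every $s\in A$. ∎

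Together with Corollary 2.13, this shows that $w_*$ is the exact small-order threshold on every market. We make no claim at $w=w_*$ itself.

### 3.2 Proportional schedules and large stakes

The constant in Corollary 2.13 is not explicit. In two cases the same inequalities give explicit bounds.

**3.2 Proposition.** *Take any sequence of schedules and admissible equilibria as in §2.6, and let $0<w<1$. Let $\bar L$ be the average of $L(S)$ over sets of size $\lfloor wn\rfloor$.*

(a) *If every identity's expected share of slots $1,\dots,K$ always equals its stake, then $\liminf\bar L\ge w^3/(1-w)$.*

(b) *For arbitrary schedules and every $z>0$,*
$$\liminf\bar L\ge\frac{F_0(w)(z^2+4z)-z^2-2z}{z^2+4z+1}.$$

*Proof.* Bars denote averages over $S$. The whale may register every ticket alone and quote $z'r$. As in (10) with $a=0$, this yields on average at least $w+w^2(z'^2+2z')-wz'^2-o(1)$, and no hypothesis on $L$ is needed. Taking $z'=w/(1-w)$ and applying Lemma 2.11, we obtain
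$$\bar\sigma+\bar L\ge\bar U\ge F_0(w)-o(1).$$
In (a) we have $\bar\sigma\to w$, which gives the claim. For (b), the three inequalities of Lemma 2.11 combine to give
$$\bar L\ge\bar\sigma(z^2+4z)-z^2-2z-o(1).$$
Substitute $\bar\sigma\ge F_0(w)-\bar L-o(1)$ and rearrange. ∎

At $w=1/2$, the choice $z=1$ shows that no schedule holds the limiting excess cost below $1/8$. Letting $z\to\infty$ gives the lower bound $F_0(w)-1\ge w^2/(1-w)-1$. The independent lottery has excess cost $2w^2/(1-w)$ in the benchmark of §1.1. So as the largest stake approaches $1$, no schedule improves on that lottery by more than a factor $2+o(1)$.

## References

[1] K. Alpturer, N. Hope and S. M. Weinberg. *RANDAO manipulation in the presence of MEV.* arXiv:2610.02143, 2026.

[2] K. R. W. Brewer. A model of systematic sampling with unequal probabilities. *Australian Journal of Statistics* 5 (1963).

[3] A. Canidio and R. Fritsch. *Arbitrageurs' profits, LVR, and sandwich attacks: batch trading as an AMM design response.* arXiv:2307.02074, 2023.

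[4] X. Chen, C. Papadimitriou and T. Roughgarden. An axiomatic approach to block rewards. *Advances in Financial Technologies*, 2019.

[5] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3 (1952).

[6] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics* 35 (1964).

[7] L. Heimbach, O. Solmaz, B. Öz and C. Ferreira Torres. *No place to hide: an analysis on protected order flow sandwich attacks.* arXiv:2609.28115, 2026.

[8] J. D. Leshno and P. Strack. Bitcoin: an axiomatic approach and an impossibility theorem. *American Economic Review: Insights* 2 (2020).

[9] Y. Li, Z. Wang and J. Cartlidge. *Sybil-proof allocation mechanisms for block-production rights: participation, concentration, and MEV capture.* arXiv:2612.21054, 2026.

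[10] T. Lin, J. Li and R. Lai. *How much must a private mempool hide? Exact leakage thresholds for sandwich attacks.* arXiv:2609.31379, 2026.

[11] A. W. Macpherson. *Do backrun auctions protect traders?* arXiv:2401.08302, 2024.

[12] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6 (1981).

[13] M. Pan, B. Mazorra, C. Schlegel and A. Mamageishvili. *On Sybil-proof mechanisms.* arXiv:2407.14485.

[14] E. Shi, M. Zhang, H. Chung and Y. Li. *Otter: a provably MEV-resilient automated market maker via surplus redistribution.* arXiv:2609.03474, 2026.

[15] M. V. Xavier Ferreira and D. C. Parkes. Credible decentralized exchange design via verifiable sequencing rules. *STOC*, 2023.
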